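# Information limits for confidence sets in stagnant particle swarm optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruned, Mas and Wlodarczyck built confidence sets for the attractors of particle swarm optimization from the positions of the particles, in three frameworks. We determine how far each can be improved, in dimension one, with fixed attractors and known coefficients $\omega,c_1,c_2$. For an oscillating particle with negative Lyapunov exponent, the optimal rate after $N$ steps is faster than $\sqrt N$. It is $\sqrt N\log N$ if $\max(c_1,c_2)>(1-\sqrt\omega)^2$, as in the classical calibration, and $\sqrt{N\log N}$ otherwise. We prove a local minimax lower bound with the exact constant and construct an estimator that attains it. When the two attractors coincide and the exponent is negative, no estimator beats the last position by more than a factor bounded in probability, for a uniformly distributed attractor. Finally, for a swarm observed at step $n$ after a Gaussian start centered at the attractor, and for $c_1+c_2>(1-\sqrt\omega)^2$, we compute the exponential rate of the Fisher information. It shows that the swarm mean is exponentially inefficient.

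## 1 Introduction

In particle swarm optimization (PSO), due to Kennedy and Eberhart [14], each particle is accelerated at random towards its personal best position $p$ and its neighborhood best position $g$. Much of the theory concerns *stagnation*, where these attractors do not move. The coordinates then evolve independently, and each obeys

$$x_{n+1}=(1+\omega)x_n-\omega x_{n-1}+c_1r_{1,n}(p-x_n)+c_2r_{2,n}(g-x_n),\qquad n\ge0. \tag{1}$$

Here $\omega\in(0,1)$, $c_1,c_2>0$, and the $r_{i,n}$ are independent and uniform on $[0,1]$.

Earlier work on (1) falls into two groups.

- *Stability.* Poli [15] analyzed the first two moments. Erskine, Joyce and Herrmann [7] and Bassimir, Raß and Wanka [3] studied the larger parameter region defined by a logarithmic growth rate. Borghi, Huang and Kim [4] recently connected stability analysis with mean-field methods.
- *Limit laws.* Bruned, Mas and Wlodarczyck [5] obtained three central limit theorems. They concern the time average of an oscillating particle, the logarithmic error of a converging particle, and the mean of the swarm at a fixed step. Andriciuc, Popescu and Turturean [2] proved that the stationary law is not Gaussian, for $c_1=c_2$ and under mean-square stability.

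Each theorem of [5] yields a confidence set centered on a function of the positions. Our objective is to find the smallest size such a set can have. To our knowledge, no lower bound for this problem has been given, and the rates of [5] have not been improved.

The oscillatory case is the main one. The law of one step of (1) is a trapezoid whose ends move with $(p,g)$. For independent observations from a density that vanishes linearly at a moving end, the rate $\sqrt{N\log N}$ is classical: see Woodroofe [19], Akahira [1] and Ibragimov and Has'minskii [13]. PSO has a further feature. The width $w$ of the sloping sides of the trapezoid is comparable to the distance from the particle to the nearer attractor. At resolution $\varepsilon$, one step carries information of order $w^{-1}\log(w/\varepsilon)$. If the particle keeps crossing an attractor, averaging over $w$ produces a second logarithm. We determine exactly when this happens.

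Section 2 states the results in the three frameworks of [5], and Section 3 discusses their scope. The proofs are in Section 4, except for one computation left to the Appendix.

## 2 Main results

The coefficients $\omega,c_1,c_2$ are known throughout. An estimator is any measurable function of the observed positions. We write $\hookrightarrow$ for convergence in distribution, $\Phi$ for the standard Gaussian distribution function, and $q_u=\Phi^{-1}(u)$. Set $\varphi_n=c_1r_{1,n}+c_2r_{2,n}$ and

$$Z_n=\begin{pmatrix}x_n\\x_{n-1}\end{pmatrix},\qquad M_n=\begin{pmatrix}1+\omega-\varphi_n&-\omega\\1&0\end{pmatrix},\qquad T_n=M_{n-1}\cdots M_0 .$$

The Lyapunov exponent is $\mu=\lim n^{-1}\mathbb E\log\|T_n\|$.

### 2.1 First case: an oscillating particle ($p\ne g$)

We observe $x_1,\dots,x_N$ under the following assumptions.

**A₁:** The particle follows (1) from a known deterministic state $Z_0$. The unknown parameter $\vartheta=(p,g)$ lies in $\Theta=\{p>g\}$.

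**A₂:** $\mu<0$.

Under A₂, the position has a continuous stationary density $\rho=\rho_\vartheta$ (Lemma 8). Call the coefficients *underdamped* if $\max(c_1,c_2)>(1-\sqrt\omega)^2$, and *overdamped* otherwise. In the underdamped case set

$$\varepsilon_N=\frac1{\sqrt N\,\log N},\qquad I(\vartheta)=\frac{\rho(p)+\rho(g)}{8(p-g)}\begin{pmatrix}2c_1/c_2&1\\1&2c_2/c_1\end{pmatrix}.$$

In the overdamped case set

$$\varepsilon_N=\frac1{\sqrt{N\log N}},\qquad I(\vartheta)=\frac12\int_g^p\frac{\rho(x)\,dx}{(p-x)(x-g)}\begin{pmatrix}c_1/c_2&0\\0&c_2/c_1\end{pmatrix}.$$

**Theorem 1.** *Assume A₁–A₂ and fix $\vartheta\in\Theta$. The matrix $I(\vartheta)$ is finite and positive definite, and the following statements hold.*

*(i) Local asymptotic normality. There are random vectors $V_N\hookrightarrow\mathcal N(0,I(\vartheta))$ under $\mathbb P_\vartheta$ such that, whenever $h_N\to h$, the log-likelihood ratio of $\vartheta+\varepsilon_Nh_N$ to $\vartheta$ equals*

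$$\langle h,V_N\rangle-\tfrac12h^tI(\vartheta)h+o_{\mathbb P_\vartheta}(1).$$

*(ii) Lower bound. Let $b\in\mathbb R^2\setminus\{0\}$ and $v_b=b^tI(\vartheta)^{-1}b$. For all estimators $\tau_N$ and all $t>0$,*

$$\lim_{R\to\infty}\liminf_{N\to\infty}\ \sup_{|\vartheta'-\vartheta|\le R\varepsilon_N}\mathbb P_{\vartheta'}\Big(|\tau_N-\langle b,\vartheta'\rangle|>t\sqrt{v_b}\,\varepsilon_N\Big)\ge2\big(1-\Phi(t)\big).$$

*(iii) Attainment. The estimator $\widehat\vartheta_N$ and the matrix $\widehat H_N$ defined in (9) satisfy, under $\mathbb P_{\vartheta_N}$ for every sequence $\vartheta_N\to\vartheta$,*

$$\varepsilon_N^{-1}(\widehat\vartheta_N-\vartheta_N)\hookrightarrow\mathcal N\big(0,I(\vartheta)^{-1}\big),\qquad \varepsilon_N^2\widehat H_N\to_{\mathbb P}I(\vartheta).$$

**Discussion of the assumptions.** The case $p<g$ follows by reflection. An ordering convention is unavoidable when $c_1=c_2$, since exchanging $p$ and $g$ then preserves the law of the trajectory.

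Order-2 stability, meaning geometric decay of $\mathbb E\|T_n\|^2$, implies A₂ by Jensen's inequality. It holds for the classical calibration $\omega=0.72984$, $c_1=c_2=1.496172$ (see [6] and [2, Lemma 2.1]). This calibration is underdamped, since $(1-\sqrt\omega)^2\approx0.021$.

Unlike [5], we assume neither a bounded trajectory nor a finite stationary variance. On the other hand, [5] lets the attractors move by $o(N^{-1/2})$. Our lower bound passes to any model containing (1), but the attainment is proved only under exact stagnation.

**Corollary 2.** *Under A₁–A₂, the interval*

$$\langle b,\widehat\vartheta_N\rangle\pm q_{1-\alpha/2}\big(b^t\widehat H_N^{-1}b\big)^{1/2}$$

*has asymptotic level $1-\alpha$ for $\langle b,\vartheta\rangle$, uniformly on compact subsets of $\Theta$. Its length is $(2q_{1-\alpha/2}\sqrt{v_b}+o_{\mathbb P}(1))\,\varepsilon_N$.*

*Conversely, consider any intervals with asymptotic level at least $1-\alpha$ uniformly near $\vartheta$. If their length is at most $2t\sqrt{v_b}\,\varepsilon_N$ with $\mathbb P_\vartheta$-probability tending to one, then $t\ge q_{1-\alpha/2}$.*

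**Remark 1.** The target in [5] is $\theta=(c_1p+c_2g)/(c_1+c_2)$. In the underdamped case its optimal variance is

$$v_b=\frac{16\,c_1c_2\,(p-g)}{3(c_1+c_2)^2\,\big(\rho(p)+\rho(g)\big)} .$$

The interval of [5] has length of order $N^{-1/2}$. It can therefore be shortened by a factor of order $\log N$, and by no more. The conclusion of [5] also proposes two runs with different coefficients to separate $p$ from $g$. Under A₁–A₂, one run gives both at the optimal rate.

Except possibly at $\mu=0$, assumption A₂ cannot be relaxed.

**Proposition 3.** *Assume A₁ and $\mu>0$, and let $b\neq0$. No sequence of estimators of $\langle b,\vartheta\rangle$ is consistent on a nonempty open subset of $\Theta$.*

### 2.2 Second case: a converging particle ($p=g$)

Here [5] localizes $g$ by the last position $x_N$. Using the whole trajectory gains at most a factor bounded in probability.

**B₁:** The attractor $p=g$ is uniform on a bounded interval $\Omega$ and independent of the $r_{i,n}$. The particle follows (1) from a known deterministic state.

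**B₂:** $\mu<0$.

**Theorem 4.** *Under B₁–B₂ there are constants $C,\beta>0$ such that, for all $N\ge1$, all estimators $\tau_N=\tau_N(x_1,\dots,x_N)$ and all $t>0$,*

$$\mathbb P\big(|\tau_N-g|\le t\,|x_N-g|\big)\le Ct^\beta .$$

**Corollary 5.** *Assume B₁–B₂. Suppose that $N^{-1/2}(\log|x_N-g|-N\mu_x)\hookrightarrow\mathcal N(0,\sigma_x^2)$, as in [5, §2.2], with $\sigma_x>0$. Then, for all estimators and all real $u$,*

$$\limsup_{N\to\infty}\mathbb P\big(\log|\tau_N-g|\le N\mu_x+u\sigma_x\sqrt N\big)\le\Phi(u).$$

Thus neither the exponential rate nor its log-normal correction can be improved.

### 2.3 A snapshot of the swarm

We now observe only the positions $x_n^1,\dots,x_n^S$ of $S$ particles at step $n$. No stability is assumed.

**C₁:** The particles follow (1) independently, with a common attractor $p=g$.

**C₂:** Their initial states are independent Gaussian vectors with mean $(g,g)^t$ and a common known invertible covariance matrix.

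**C₃:** $c_1+c_2>(1-\sqrt\omega)^2$.

The observations form a location model. Let $f_n$ be the density of $x_n^1-g$, let $\sigma_n^2$ be its variance, and let $I_n=\int f_n'^2/f_n$ be its Fisher information. For $q<0$ put

$$\Lambda(q)=\lim_{n\to\infty} n^{-1}\log\mathbb E\|T_n\|^q .$$

The limit exists by supermultiplicativity. It is finite because $\omega^{n/2}\le\|T_n\|\le C^n$.

**Theorem 6.** *Under C₁–C₃ we have $I_n=e^{-2n\nu+o(n)}$, where*

$$\nu=\tfrac12\log\omega+\tfrac12\Lambda(-1)-\Lambda\big(-\tfrac12\big).$$

*Moreover $\sigma_n\ge e^{n\mu+o(n)}$ and*

$$\tfrac12\log\omega\ \le\ \nu\ \le\ \tfrac38\log\omega+\tfrac14\mu\ <\ \mu .$$

**Corollary 7.** *Under C₁–C₃, every estimator satisfies $\sup_g\mathbb E_g(\tau-g)^2\ge1/(SI_n)$, for all $n$ and $S$. For fixed $n$ and $S\to\infty$, there is an interval of asymptotic level $1-\alpha$ and half-length $q_{1-\alpha/2}/\sqrt{SI_n}$. The interval of [5], centered on the swarm mean, is asymptotically longer by the factor*

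$$\sigma_n\sqrt{I_n}\ \ge\ \exp\Big(\tfrac34\big(\mu-\tfrac12\log\omega\big)n+o(n)\Big),$$

*which grows exponentially in $n$.*

**Remark 2.** The simulations of [5] show that a few slow, "belated" particles disturb the swarm mean. Theorem 6 gives a quantitative counterpart. The variance is governed by a positive moment of $\|T_n\|$, whereas the information is governed by two negative moments. Whenever $0<\mu<\frac32\log(1/\omega)$, the variance and the information both grow exponentially.

## 3 Conclusion

The three frameworks of [5] leave different amounts of room for improvement. The possible gain is logarithmic along an oscillating trajectory, bounded in probability along a converging one, and exponential in $n$ for a snapshot of a large swarm.

These results measure what the positions reveal about the attractors. A user who can read the memory of the algorithm knows $p$ and $g$ already, and nothing here says that they minimize the cost function. Theorem 1 is also asymptotic. Its truncation level is chosen to keep the proof short, and we make no claim about performance at moderate $N$. The critical case $\mu=0$ of Section 2.1 and efficient estimation with moving attractors remain open.

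## 4 Derivations of the results

Constants $C$ may change from line to line and never depend on $n$ or $N$. In Section 4.1 they are uniform over compact subsets of $\Theta$. We write $\mathcal F_n=\sigma(x_k:k\le n)$ and $\mathbb E_n=\mathbb E(\cdot\mid\mathcal F_n)$. The accelerations

$$a_n=x_{n+1}-(1+\omega)x_n+\omega x_{n-1},\qquad 0\le n<N,$$

are observed in the first two frameworks.

If $\mu<0$, then $\mathbb E\log\|T_k\|<0$ for some $k$. Hence $\mathbb E\|T_k\|^\kappa<1$ for some $\kappa\in(0,1)$, and submultiplicativity gives

$$\mathbb E\|T_n\|^\kappa\le Ce^{-n/C}. \tag{2}$$

We use two standard facts about martingale difference arrays. If the increments are uniformly $o(1)$ and the summed conditional covariances converge in probability to a constant matrix, the sum is asymptotically Gaussian with that covariance [12, Corollary 3.1]. If the summed conditional variances tend to zero in probability, so does the sum (Lenglart's inequality). The latter inequality also shows that a sum of nonnegative adapted variables tends to zero in probability when the sum of their conditional means does.

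### 4.1 First case: an oscillating particle

For $x\in\mathbb R$ put

$$A=c_1(p-x),\quad B=c_2(g-x),\quad w=\min(|A|,|B|),\quad W=\max(|A|,|B|).$$

Then $W\ge(1+|x|)/C$. Given $\mathcal F_n$, with $x_n=x$, the variable $a_n$ has the density

$$k_x(a)=\frac{\min(s_+,w)}{wW},\qquad s=\frac{w+W}2-\Big|a-\frac{A+B}2\Big|, \tag{3}$$

understood as a uniform density if $w=0$. The number $s$ is the signed distance from $a$ to the nearer end of the support. If $k'_x$ denotes the density for another parameter $\vartheta'$, then

$$\|k'_x-k_x\|_1\le C|\vartheta'-\vartheta|/W. \tag{4}$$

To see this, condition on the uniform variable whose coefficient has modulus $w$. Both laws become uniform. One interval has length $W$, and the ends of the two differ by $O(|\vartheta'-\vartheta|)$.

We need four lemmas, all under A₁–A₂.

**Lemma 8.** *The chain $(Z_n)$ has a unique stationary law. Its first coordinate has a bounded, Hölder continuous density $\rho$. For $F\in L^1(\mathbb R)\cap L^2(\mathbb R)$ and $1\le m<N$,*

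$$\mathbb E\Big(\sum_{n=m}^{N-1}\Big(F(x_n)-\int F\rho\Big)\Big)^2\le CN\big(\|F\|_1+\|F\|_2\big)^2 .$$

*Proof.* We have $Z_{n+1}=M_nZ_n+Y_n$, where the pairs $(M_n,Y_n)$ are i.i.d. and bounded. Extend them to $n\in\mathbb Z$. By (2), the series

$$Z_n^*=\sum_{k<n}M_{n-1}\cdots M_{k+1}Y_k$$

defines a stationary solution with $\mathbb E|Z_n^*|^\kappa\le C$. The identity $Z_n-Z_n^*=T_n(Z_0-Z_0^*)$ gives uniqueness and $\sup_n\mathbb E|Z_n|^\kappa\le C$.

Let $K(z,\cdot)$ be the density of the next position from the state $z$, and let $x$ be the first coordinate of $z$. Formula (3) gives $K\le C$ and

$$|K(z,y)-K(z',y')|\le C\min\Big(1,\frac{|z-z'|+|y-y'|}{w(x)}\Big).$$

So $\rho(y)=\mathbb EK(Z_0^*,y)$ is bounded, and consequently $\mathbb E\,w(x_0^*)^{-\kappa}\le C$. Since $\min(1,t)\le t^{\kappa/2}$, the density $\rho$ is Hölder with exponent $\kappa/2$. The same bound, Cauchy–Schwarz and (2) show that, for any starting state $z$,

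$$\sup_y|\mathbb E_zK(Z_n,y)-\rho(y)|\le Ce^{-n/C}(1+|z|)^{\kappa/2}.$$

Put $\bar F=F-\int F\rho$. For $k\ge1$ the density of $x_k$ is bounded, so $\mathbb E\bar F(x_k)^2\le C\|F\|_2^2$. For $n>k\ge1$, the Markov property and Cauchy–Schwarz give

$$|\mathbb E\bar F(x_k)\bar F(x_n)|\le Ce^{-(n-k)/C}\|F\|_1\|F\|_2 .$$

Summing proves the lemma. ∎

An affine change of variable gives $\rho_\vartheta(x)=(p-g)^{-1}\rho_{(1,0)}\big((x-g)/(p-g)\big)$.

**Lemma 9.** *In the underdamped case, $\rho(p)+\rho(g)>0$. In the overdamped case, $\rho$ vanishes outside $(g,p)$.*

*Proof.* Put $\lambda=\sqrt\omega$. In the overdamped case consider the nonempty closed set

$$\mathcal K=\{(x,x'):\ p-x\ge\lambda(p-x')\ge0,\quad x-g\ge\lambda(x'-g)\ge0\}.$$

If $Z_n\in\mathcal K$, then $1+\omega-c_1\ge2\lambda$ gives

$$p-x_{n+1}\ge2\lambda(p-x_n)-\lambda^2(p-x_{n-1})\ge\lambda(p-x_n)\ge0.$$

The symmetric inequality holds at $g$. Hence $\mathcal K$ is invariant and carries the stationary law. The claim follows from the continuity of $\rho$.

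In the underdamped case, suppose by symmetry that $c_1>(1-\lambda)^2$. The support of the stationary law is mapped into itself by the update with any fixed $(r_1,r_2)\in[0,1]^2$. Choose $r$ with $(1-\lambda)^2<c_1r<(1+\lambda)^2$ and $r\le1$. Iterate the update with $(r,0)$ from a point of the support other than $(p,p)$.

Then $x_n-p$ is a nonzero solution of a linear recursion whose characteristic roots are nonreal and have modulus $\lambda$. So $x_n\to p$, and $x_{n+1}>p$ infinitely often. Take such an $n$, large. From $Z_n$, the choice $(r,0)$ leads above $p$, while $(r,1)$ leads to $x_{n+1}-c_2(x_n-g)<p$. Thus $p$ is interior to the support of $K(z,\cdot)$ for all $z$ near $Z_n$. This neighborhood has positive stationary mass, so $\rho(p)>0$. ∎

Lemmas 8 and 9 show that $I(\vartheta)$ is finite and positive definite. In the overdamped case, finiteness comes from the Hölder continuity of $\rho$ and $\rho(p)=\rho(g)=0$. The scaling of $\rho_\vartheta$ shows that $I$ is continuous.

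We next define a truncated score. Let $\delta=N^{-1/2}\log^3N$. Put $\psi_w=0$ for $w\le2\delta$, and otherwise

$$\psi_w(s)=\Big(\frac1s-\frac4{w+2\delta}\Big)\mathbf 1\{\delta\le s\le w/2\}.$$

Direct integration gives

$$|\psi_w|\le\frac1\delta,\qquad\int s\,\psi_w(s)\,ds=0,\qquad\int s\,\psi_w(s)^2\,ds=\int\psi_w(s)\,ds=:\Psi(w). \tag{5}$$

For $R=w/(2\delta)\ge1$ we have $\Psi(w)=\log R-2(R-1)/(R+1)$. In particular, $\Psi$ is a 1-Lipschitz function of $\log w$.

Let $u_1=(c_1,0)^t$, $u_2=(0,c_2)^t$ and $u_3=u_1+u_2$. These are the gradients in $\vartheta$ of $e_1=A$, $e_2=B$ and $e_3=A+B$. For $g<x<p$ the ends of the support of $k_x$ are $e_1$ and $e_2$, and we put $J(x)=\{1,2\}$. For other $x$ they are $0$ and $e_3$, and we put $J(x)=\{3\}$. With $s_j=\operatorname{sgn}(e_j)(e_j-a)$, define

$$U_\vartheta(x,a)=\sum_{j\in J(x)}\operatorname{sgn}(e_j)\,\psi_w(s_j)\,u_j,\qquad H_\vartheta(x)=\frac{\Psi(w)}{wW}\sum_{j\in J(x)}u_ju_j^t .$$

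Both are zero when $w\le2\delta$.

For $j\in J(x)$, the variable $s_j$ has density $s/(wW)$ on $[0,w]$. When $g<x<p$ we have $s_1+s_2=w+W$, so at most one term of $U_\vartheta$ is nonzero. Therefore (5) gives

$$\mathbb E_nU_\vartheta(x_n,a_n)=0,\qquad\mathbb E_n\big[U_\vartheta U_\vartheta^t(x_n,a_n)\big]=H_\vartheta(x_n). \tag{6}$$

Error terms will be controlled by $G_\vartheta(x)=1/\big((w+\varepsilon_N)W\big)$.

**Lemma 10.** *Let $\vartheta_N\to\vartheta$ and $1\le m=o(N)$. Under $\mathbb P_{\vartheta_N}$,*

$$\varepsilon_N^2\sum_{n=m}^{N-1}H_{\vartheta_N}(x_n)\to_{\mathbb P}I(\vartheta),\qquad\varepsilon_N^2\sum_{n=m}^{N-1}G_{\vartheta_N}(x_n)=O_{\mathbb P}\Big(\frac1{\log N}\Big).$$

*Proof.* We drop the subscript $\vartheta_N$. The functions $H$ and $G$ have $L^1$ norms $O(\log^2N)$ and supremum norms $O(1/\varepsilon_N)$. Their $L^2$ norms are thus at most $N^{1/4+o(1)}$. By Lemma 8, their empirical means differ from $\int H\rho$ and $\int G\rho$ by $o_{\mathbb P}(1)$.

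*Underdamped case.* Here $N\varepsilon_N^2=\log^{-2}N$, and $\int G\rho=O(\log N)$. The points outside fixed small neighborhoods of $p$ and $g$ contribute $O(\log N)$ to $\int H\rho$. At a small distance $t$ from $p$,

$$w=c_1t,\qquad wW=c_1c_2\,t\,(p-g+O(t)),\qquad\rho=\rho(p)+O(t^{\kappa/2}).$$

For fixed $r>0$,

$$\int_0^r\Psi(c_1t)\,\frac{dt}t=\tfrac12\log^2(1/\delta)+O(\log N)\sim\tfrac18\log^2N .$$

One side of $p$ carries the matrix $u_1u_1^t+u_2u_2^t$ and the other carries $u_3u_3^t$. The same computation applies at $g$. Hence

$$N\varepsilon_N^2\int H\rho\ \longrightarrow\ \frac{\rho(p)+\rho(g)}{8c_1c_2(p-g)}\sum_{j=1}^3u_ju_j^t=I(\vartheta).$$

*Overdamped case.* Here $N\varepsilon_N^2=1/\log N$. The function $\rho/(wW)$ is integrable and supported in $[g,p]$, so $\int G\rho=O(1)$. After rescaling $(g,p)$ to $(0,1)$, the ratio $\Psi(w)/\log N$ is bounded and tends pointwise to $1/2$. Dominated convergence gives $N\varepsilon_N^2\int H\rho\to I(\vartheta)$. ∎

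**Lemma 11.** *Let $k_x'$ be the density (3) for the parameter $\vartheta+\varepsilon_Nh$. For large $N$, uniformly in $x$ and in $h$ in a bounded set,*

$$\int\Big(\sqrt{k'_x}-\sqrt{k_x}-\tfrac12\varepsilon_N\langle h,U_\vartheta(x,\cdot)\rangle\sqrt{k_x}\Big)^2da\le C\varepsilon_N^2\,G_\vartheta(x)\log\log N .$$

The proof is in the Appendix.

**Proof of Theorem 1.** The square-root expansion of the likelihood and the one-step correction of a preliminary estimator are Le Cam's methods; see [17, Chapters 5 and 7].

**First step:** *local asymptotic normality and the lower bound.*

By (4), the factor $n=0$ of the likelihood ratio tends to one in probability. For $1\le n<N$, with $k'$ associated with $\vartheta+\varepsilon_Nh_N$, put

$$\xi_n=\sqrt{\frac{k'_{x_n}(a_n)}{k_{x_n}(a_n)}}-1,\qquad\zeta_n=\varepsilon_N\langle h_N,U_\vartheta(x_n,a_n)\rangle,\qquad\ell_n=\int_{\{k_{x_n}=0\}}k'_{x_n}.$$

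Lemmas 10 and 11 give

$$\sum_n\Big(\mathbb E_n\big(\xi_n-\tfrac12\zeta_n\big)^2+\ell_n\Big)=O_{\mathbb P}\Big(\frac{\log\log N}{\log N}\Big). \tag{7}$$

Let $V_N=\varepsilon_N\sum_nU_\vartheta(x_n,a_n)$ and $v=h^tI(\vartheta)h$. The increments of $V_N$ are $O(\varepsilon_N/\delta)=o(1)$. By (6) and Lemma 10, $V_N\hookrightarrow\mathcal N(0,I(\vartheta))$, and both $\sum\mathbb E_n\zeta_n^2$ and $\sum\zeta_n^2$ tend to $v$ in probability.

By (7) and Lenglart's inequality, the following limits then hold in probability:

$$\max_n|\xi_n|\to0,\qquad\sum\xi_n^2\to\frac v4,\qquad\sum\mathbb E_n\xi_n^2\to\frac v4,\qquad\sum\big(\xi_n-\mathbb E_n\xi_n-\tfrac12\zeta_n\big)\to0 .$$

Since $\mathbb E_n(1+\xi_n)^2=1-\ell_n$, we also get $\sum\mathbb E_n\xi_n\to-v/8$. Consequently

$$2\sum\log(1+\xi_n)=2\sum\xi_n-\sum\xi_n^2+o_{\mathbb P}(1)=\langle h,V_N\rangle-\frac v2+o_{\mathbb P}(1),$$

which is (i).

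Under (i), the Hájek–Le Cam theorem ([11], [18, Theorem 3.11.5]) applies to any nonnegative loss $L$ with closed, convex, symmetric sublevel sets. It bounds the local asymptotic minimax risk of $\varepsilon_N^{-1}(\tau_N-\langle b,\vartheta'\rangle)$ from below by $\int L\,d\mathcal N(0,v_b)$. The choice $L(y)=\mathbf 1\{|y|>t\sqrt{v_b}\}$ gives (ii).

**Second step:** *a preliminary estimator.*

From now on the true parameter is $\vartheta_N$, whose coordinates we still call $p,g$. Let $m=\lfloor N/\log N\rfloor$ and $D_n=2a_n+(c_1+c_2)x_n$. Then

$$\mathbb E_nD_n=c_1p+c_2g,\qquad3\,\mathbb E_nD_n^2=3(c_1p+c_2g)^2+c_1^2(p-x_n)^2+c_2^2(g-x_n)^2 .$$

Using the indices $1\le n<m$ and the weights $e^{-x_n^2}$, regress $D_n$ on $1$, and $3D_n^2$ on $(1,x_n,x_n^2)$, by weighted least squares. By Lemma 8, the normalized Gram matrices converge to invertible limits. The weighted noise terms are bounded martingale differences. All four coefficients are therefore estimated within $O_{\mathbb P}(m^{-1/2})$.

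The minimum of the quadratic polynomial above is

$$3(c_1p+c_2g)^2+\frac{c_1^2c_2^2}{c_1^2+c_2^2}(p-g)^2 .$$

Since $p>g$, this expresses $(p,g)$ as a smooth function of the four coefficients near their true values. Let $\widetilde\vartheta$ be the plug-in estimator, set to $(1,0)$ if the formula does not define a point of $\Theta$. It is $\mathcal F_m$-measurable, and with probability tending to one,

$$|\widetilde\vartheta-\vartheta_N|\le\eta:=N^{-1/2}\log^{3/4}N. \tag{8}$$

Note that $\eta/\delta\to0$ and $\eta^2/\delta=o(\varepsilon_N)$.

**Third step:** *one correction is enough.*

Write $\widetilde U_n=U_{\widetilde\vartheta}(x_n,a_n)$ and $\widetilde H_n=H_{\widetilde\vartheta}(x_n)$, and define

$$\widehat H_N=\sum_{n=m}^{N-1}\widetilde H_n,\qquad\widehat\vartheta_N=\widetilde\vartheta+\widehat H_N^{-1}\sum_{n=m}^{N-1}\widetilde U_n, \tag{9}$$

with a pseudo-inverse if $\widehat H_N$ is singular. We work on the $\mathcal F_m$-measurable event (8). Tildes mark quantities computed at $\widetilde\vartheta$.

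If $\max(w,\widetilde w)\le2\delta$, all the terms considered below vanish. Otherwise, for large $N$, the set $J(x_n)$ and the signs of the $e_j$, $j\in J(x_n)$, agree for the two parameters. Moreover $\widetilde w/w$ and $\widetilde W/W$ are $1+O(\eta/\delta)$. The Lipschitz property of $\Psi$ gives

$$\|\widetilde H_n-H_{\vartheta_N}(x_n)\|\le C\,\frac\eta\delta\,\big(\|H_{\vartheta_N}(x_n)\|+G_{\vartheta_N}(x_n)\big).$$

By Lemma 10, $\varepsilon_N^2\widehat H_N\to_{\mathbb P}I(\vartheta)$. Taking traces, $\varepsilon_N^2\sum\|\widetilde H_n\|=O_{\mathbb P}(1)$.

Next, $\widetilde s_j=s_j+t_j$, where $t_j=\operatorname{sgn}(e_j)\langle u_j,\widetilde\vartheta-\vartheta_N\rangle$. On $[\delta,\widetilde w/2]$ the conditional density of $\widetilde s_j$ is exactly $(s-t_j)/(wW)$. By (5),

$$\mathbb E_n\widetilde U_n=-\frac{\widetilde w\widetilde W}{wW}\,\widetilde H_n(\widetilde\vartheta-\vartheta_N),\qquad\mathbb E_n\widetilde U_n\widetilde U_n^t=\widetilde H_n+O(\eta/\delta)\|\widetilde H_n\| .$$

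As $\|\widetilde H_n\|\le C/\delta$, we also have $|\mathbb E_n\widetilde U_n|^2\le C(\eta^2/\delta)\|\widetilde H_n\|$. The martingale $\varepsilon_N\sum(\widetilde U_n-\mathbb E_n\widetilde U_n)$ thus has increments $O(\varepsilon_N/\delta)$ and conditional covariance tending to $I(\vartheta)$. It converges to $\mathcal N(0,I(\vartheta))$. Finally,

$$\big(\varepsilon_N^2\widehat H_N\big)\frac{\widehat\vartheta_N-\vartheta_N}{\varepsilon_N}=\varepsilon_N\sum(\widetilde U_n-\mathbb E_n\widetilde U_n)+O\Big(\frac{\eta^2}{\delta\varepsilon_N}\Big)\,\varepsilon_N^2\sum\|\widetilde H_n\| .$$

The last term is $o_{\mathbb P}(1)$, which proves (iii). ∎

**Proof of Corollary 2.** The first part follows from (iii), with uniformity obtained by passing to convergent subsequences of parameters.

For the converse, (i) and Le Cam's first lemma make $\mathbb P_{\vartheta+\varepsilon_Nh_N}$ contiguous to $\mathbb P_\vartheta$ for every bounded sequence $h_N$. The length bound therefore holds with probability tending to one uniformly over $|\vartheta'-\vartheta|\le R\varepsilon_N$. Applying (ii) to the midpoints gives $2(1-\Phi(t))\le\alpha$. ∎

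**Proof of Proposition 3.** We first show that $|x_n|$ grows exponentially. Put $X_k=1+\omega-\varphi_k$. This variable is bounded and has a bounded density, so

$$\mathbb P\big(|\alpha X_k+\alpha'|\le t\,|(\alpha,\alpha')|\big)\le Ct\qquad\text{for all }(\alpha,\alpha')\ne0 .$$

Given the noise at steps $1,\dots,n-1$, the position $x_n$ is an affine function of $x_1$. For $n\ge4$ its slope is

$$\alpha_n=(X_{n-1},-\omega)\,T'\,(X_1,1)^t,\qquad T'=M_{n-2}\cdots M_2 .$$

Apply the preceding bound with $t=n^{-2}$, first to $X_1$ and the longer row of $T'$, then to $X_{n-1}$. This gives $|\alpha_n|\ge n^{-4}\|T'\|/C$ outside an event of probability $O(n^{-2})$. Since $x_1$ has a bounded density, $|x_n|\ge n^{-2}|\alpha_n|$ outside another such event.

By Furstenberg and Kesten [9], $n^{-1}\log\|T'\|\to\mu$ almost surely. The Borel–Cantelli lemma now yields $\Sigma:=\sum_{n\ge0}(1+|x_n|)^{-1}<\infty$ almost surely.

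Couple the trajectories under $\vartheta$ and $\vartheta'$ maximally at each step, as long as they agree. By (4), they separate at step $n$ with conditional probability at most $C|\vartheta'-\vartheta|/(1+|x_n|)$. For every $R$, the total variation distance between the laws of the infinite trajectories is therefore at most

$$\mathbb P_\vartheta(\Sigma>R)+CR\,|\vartheta'-\vartheta| .$$

For $R$ large and $\vartheta'$ close to $\vartheta$, this is less than $1/2$. Consistency at both points is then impossible if $\langle b,\vartheta'\rangle\ne\langle b,\vartheta\rangle$. ∎

### 4.2 Second case: a converging particle

**Proof of Theorem 4.** Put $y_n=g-x_n$. By induction, $y_n\ne0$ almost surely, and $a_n=\varphi_ny_n$. The density of $\varphi_n$ on $[0,c_1+c_2]$ is

$$f_\varphi(u)=\frac{\min(u,\ c_1,\ c_2,\ c_1+c_2-u)}{c_1c_2}.$$

The posterior density of $g$ at $\gamma$ is thus proportional to

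$$\mathcal L(\gamma)=\mathbf 1_\Omega(\gamma)\prod_{n=0}^{N-1}\frac1{|\gamma-x_n|}\,f_\varphi\Big(\frac{a_n}{\gamma-x_n}\Big).$$

**First step:** *the posterior is flat on an explicit scale.*

Take $\Omega$ open. Where $\mathcal L(\gamma)>0$, define

$$d_n(\gamma)=1-\frac{a_n}{(c_1+c_2)(\gamma-x_n)}\in(0,1),\qquad\mathcal R(\gamma)=\frac1{\operatorname{dist}(\gamma,\partial\Omega)}+\sum_{n=0}^{N-1}\frac1{d_n(\gamma)|\gamma-x_n|}.$$

Let $|\gamma'-\gamma|\le c_0/\mathcal R(\gamma)$, where $c_0$ is a small absolute constant. By the formula for $f_\varphi$, the $n$th factor of $\mathcal L$ changes by a factor $1+O\big(|\gamma'-\gamma|/(d_n(\gamma)|\gamma-x_n|)\big)$. Hence $1/2\le\mathcal L(\gamma')/\mathcal L(\gamma)\le2$.

Fix the data and $t\le c_0/4$. Put

$$\mathcal B=\{\gamma:\ \mathcal L(\gamma)>0,\ |\tau_N-\gamma|\,\mathcal R(\gamma)\le t\},\qquad r=\sup_{\gamma\in\mathcal B}|\tau_N-\gamma| .$$

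If $\mathcal B$ has positive measure, choose $\gamma_*\in\mathcal B$ with $|\tau_N-\gamma_*|\ge r/2$. Then $c_0/\mathcal R(\gamma_*)\ge c_0r/(2t)\ge2r$. The interval of radius $c_0r/(2t)$ around $\gamma_*$ therefore contains $\mathcal B$, and $\mathcal L$ varies on it by a factor of at most four. As $\mathcal B$ has measure at most $2r$, its posterior mass is at most $8t/c_0$. Averaging over the data gives

$$\mathbb P\big(|\tau_N-g|\,\mathcal R(g)\le t\big)\le Ct. \tag{10}$$

**Second step:** *this scale is not much smaller than $|y_N|$.*

The vector $(y_n,y_{n-1})^t$ evolves by the matrices $M_n$, so

$$\frac{|y_N|}{d_n(g)|y_n|}\le C\,\|M_{N-1}\cdots M_{n+1}\|\cdot\frac1{d_n(g)}\cdot\Big(1+\Big|\frac{y_{n-1}}{y_n}\Big|\Big).$$

The three factors are independent, because $d_n(g)=1-\varphi_n/(c_1+c_2)$. The last two have bounded moments of order $\kappa$. Indeed, $d_n(g)$ has a bounded density, and so does $y_n/y_{n-1}$ for $n\ge1$. For $n=0$ we use the uniform law of $g$.

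Also $|y_N|\le C\|T_N\|$, and $T_N$ is independent of $g$. Summing the $\kappa$th moments with (2) gives $\mathbb E(|y_N|\mathcal R(g))^\kappa\le C$. By (10) and Markov's inequality, for $t\le1$,

$$\mathbb P\big(|\tau_N-g|\le t|y_N|\big)\le C\sqrt t+\mathbb P\big(|y_N|\mathcal R(g)>t^{-1/2}\big)\le Ct^{\kappa/2}.\qquad∎$$

Corollary 5 follows by taking $t=1/N$.

### 4.3 A snapshot of the swarm

Let $\mathbf e=(1,0)^t$ and let $\Gamma$ be the initial covariance matrix. Given $T_n$, the variable $x_n^1-g$ is centered Gaussian with standard deviation $R_n=|\Gamma^{1/2}T_n^t\mathbf e|$. For $n\ge1$ we have $e^{-Cn}\le R_n\le e^{Cn}$. With $\phi$ the standard Gaussian density,

$$f_n(y)=\mathbb E\big[R_n^{-1}\phi(y/R_n)\big].$$

**Lemma 12.** *Put $m_q=\mathbb ER_n^{-q}$. For $n\ge1$,*

$$\frac1{Cn}\,\frac{m_{3/2}^2}{m_1}\le I_n\le C\,\frac{m_{3/2}^2}{m_1}.$$

*Proof.* If $R'$ is an independent copy of $R=R_n$, Gaussian convolution gives

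$$\int f_n'^2=(2\pi)^{-1/2}\,\mathbb E(R^2+R'^2)^{-3/2}.$$

Since $R^2+R'^2\ge2RR'$, this is at most $Cm_{3/2}^2$. For a lower bound, keep only the pairs $(R,R')$ lying in the same dyadic interval. There are $O(n)$ such intervals, so Cauchy–Schwarz gives $\int f_n'^2\ge m_{3/2}^2/(Cn)$. As $f_n\le m_1$, the lower bound on $I_n$ follows.

For the upper bound, let $r$ be a median of $R$ under the probability measure $R^{-1}d\mathbb P/m_1$. Then $f_n\ge\phi(1)m_1/2$ on $[-r,r]$. This interval contributes at most $Cm_{3/2}^2/m_1$ to $I_n$. Outside it, Cauchy–Schwarz gives

$$\frac{f_n'(y)^2}{f_n(y)}\le\mathbb E\big[y^2R^{-5}\phi(y/R)\big]\le\frac{Cm_1}{y^2},$$

which contributes at most $Cm_1/r$. The median property also gives $m_{3/2}\ge r^{-1/2}m_1/2$. Hence $m_1/r\le4m_{3/2}^2/m_1$. ∎

Now normalize the matrices by setting

$$Q(E)=\begin{pmatrix}E&-1\\1&0\end{pmatrix},\qquad E_k=\frac{1+\omega-\varphi_k}{\sqrt\omega},\qquad P_n=Q(E_0)\cdots Q(E_{n-1}).$$

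Each $M_k^t$ is conjugate to $\sqrt\omega\,Q(E_k)$ by the fixed matrix $\operatorname{diag}(1,-\sqrt\omega)$. Writing $\asymp$ for equality up to bounded factors, we get

$$R_n\asymp\omega^{n/2}|P_n\mathbf e|,\qquad\|T_n\|\asymp\omega^{n/2}\|P_n\|. \tag{11}$$

**Lemma 13.** *Under C₃, there is an integer $l$ for which the line spanned by $P_l\mathbf e$ has a density bounded above and away from zero, relative to the uniform law on lines.*

*Proof.* Describe a line by the ratio $z$ of its first coordinate to its second. The uniform law has density $1/(\pi(1+z^2))$, and $Q(E)$ acts by $z\mapsto E-1/z$. The $E_k$ are bounded and have a bounded density. After one or more steps, $z$ thus has a bounded density. After two or more, its density is at most $C/(1+z^2)$. This proves the upper bound.

By C₃, the density of $E_k$ is continuous and positive near $2$. Choose $k\ge3$ such that it is positive at $E_*=2\cos(\pi/k)$. Then $Q(E_*)^k=-\mathrm{Id}$.

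Three entries of $Q(E_0)Q(E_1)Q(E_2)$ are $1-E_0E_1$, $E_1E_2-1$ and $-E_1$. Their Jacobian is $\pm E_1^2$. The $k$-fold product map is therefore a submersion into $SL_2(\mathbb R)$ at $(E_*,\dots,E_*)$. It follows that the law of $P_{2k}$ dominates a continuous Haar density that is positive on an open neighborhood $\mathcal V$ of the identity.

The $j$th convolution power of this density is continuous and positive on $\mathcal V^j$. These sets increase to the whole group, which is connected. So for some $l=2kj$, the law of $P_l$ dominates a positive multiple of Haar measure on a compact neighborhood of the rotations. We may take this neighborhood invariant under left rotations. The image of the restricted Haar measure on lines is then rotation invariant, which proves the lower bound. ∎

**Proof of Theorem 6.** Split off the last $l$ factors of $P_n$. By Lemma 13 and (11), for each fixed real $q$,

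$$\mathbb ER_n^q\asymp\omega^{nq/2}\,\mathbb E\int|P_{n-l}u|^q\,du,$$

where $du$ is uniform measure on the unit circle. Taking $q=2$ and using Jensen's inequality gives $\sigma_n\ge e^{n\mu+o(n)}$.

If $P\in SL_2(\mathbb R)$ has norm $\lambda\ge1$, its singular value decomposition gives

$$\int|Pu|^q\,du\asymp\int_0^1(\lambda t+\lambda^{-1})^q\,dt\asymp\begin{cases}\lambda^{-1}(1+\log\lambda),&q=-1,\\ \lambda^{-1/2},&q=-3/2.\end{cases}$$

The passage from $-3/2$ to $-1/2$ is an instance of the known symmetry $q\leftrightarrow-2-q$ for unimodular matrices; see Vanneste [16]. Since $\log\|P_n\|=O(n)$, we obtain

$$m_1=e^{n\Lambda(-1)+o(n)},\qquad m_{3/2}=\omega^{-n/2}e^{n\Lambda(-1/2)+o(n)} .$$

Lemma 12 now gives $I_n=e^{-2n\nu+o(n)}$.

Cauchy–Schwarz gives $2\Lambda(-1/2)\le\Lambda(-1)$, so $\nu\ge\frac12\log\omega$. The bound $\|T_n\|\ge\omega^{n/2}$ gives $\Lambda(-1)\le\Lambda(-1/2)-\frac14\log\omega$, and Jensen's inequality gives $\Lambda(-1/2)\ge-\mu/2$. Together these yield $\nu\le\frac38\log\omega+\frac14\mu$.

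It remains to prove $\mu>\frac12\log\omega$. By Furstenberg's theorem [8], bounded i.i.d. matrices in $SL_2(\mathbb R)$ have a positive Lyapunov exponent if the closed group generated by their support is noncompact and preserves no finite set of lines. For the $Q(E_k)$, that group is $SL_2(\mathbb R)$ itself, by the proof of Lemma 13. The claim follows from (11). ∎

**Proof of Corollary 7.** For a smooth compactly supported prior with Fisher information $I_0$, the van Trees inequality [10] bounds the Bayes quadratic risk from below by $1/(SI_n+I_0)$. Dilating the prior sends $I_0$ to zero and gives the lower bound.

For fixed $n$, the scale $R_n$ lies in a compact subset of $(0,\infty)$. Hence $f_n$ has all moments, and the derivatives of $\log f_n$ grow at most polynomially. Let $\bar x$ be the swarm mean and put

$$\widehat g=\bar x-\frac1{SI_n}\sum_{i=1}^S(\log f_n)'(x_n^i-\bar x).$$

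A Taylor expansion around $g$, using $\bar x-g=O_{\mathbb P}(S^{-1/2})$ and $\int(\log f_n)''f_n=-I_n$, gives $\sqrt{SI_n}\,(\widehat g-g)\hookrightarrow\mathcal N(0,1)$. This provides the stated interval. The interval of [5] has half-length asymptotic to $q_{1-\alpha/2}\sigma_n/\sqrt S$, and the comparison follows from Theorem 6. ∎

## Appendix: Proof of Lemma 11

We drop the subscript $x$, and primes refer to the parameter $\vartheta+\varepsilon_Nh$. Choose a constant $C_0\ge1$ such that $\eta_0=C_0\varepsilon_N$ bounds $|A'-A|+|B'-B|$. Then $\eta_0$ also bounds $|w'-w|$, $|W'-W|$ and $|s'-s|$. For large $N$ we have $8\eta_0<\delta$ and $\log(\delta/\eta_0)\le4\log\log N$.

**Part 1: $w\le8\eta_0$.** Here $U_\vartheta=0$. By (4), the integral is at most $\|k'-k\|_1\le C\eta_0/W\le C\varepsilon_N^2G_\vartheta$.

**Part 2: $w>8\eta_0$.** The signs of $A$ and $B$ are the same for both parameters. It suffices to bound the integral by $C\eta_0^2\log(\delta/\eta_0)/(wW)$.

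*First step: the change of slope and height.* Put $\chi(s)=\sqrt{\min(s_+,w)}$ and $k^\circ=\chi(s')^2/(wW)$. This function has the support of $k'$ and the slope of $k$.

On $\{0<s'\le2w\}$ we have $k'/k^\circ=1+O(\eta_0/w)$, and this set has $k^\circ$-mass at most $4w/W$. On $\{s'>2w\}$ we have $k'/k^\circ=W/W'=1+O(\eta_0/W)$. Hence

$$\int\big(\sqrt{k'}-\sqrt{k^\circ}\big)^2\le\frac{C\eta_0^2}{wW}.$$

*Second step: the motion of the ends.* After replacing $k'$ by $k^\circ$ and multiplying by $wW$, it remains to bound $\int\mathcal D^2\,da$, where

$$\mathcal D=\chi(s')-\chi(s)-\tfrac12\varepsilon_N\langle h,U_\vartheta\rangle\chi(s).$$

The map $a\mapsto s$ is two-to-one with slopes $\pm1$. The function $\mathcal D$ vanishes unless $-\eta_0\le s\le w+\eta_0$, and $U_\vartheta$ vanishes unless $\delta\le s\le w/2$. Three ranges cover the support of $\mathcal D$.

- For $-\eta_0\le s<\delta$, we have $\mathcal D^2\le C\eta_0^2/(|s|+\eta_0)$. This range contributes at most $C\eta_0^2\log(\delta/\eta_0)$.
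- For $w/2<s\le w+\eta_0$, we have $\mathcal D^2\le C\eta_0^2/w$. This range contributes $O(\eta_0^2)$.
- For $\delta\le s\le w/2$, the nearer end is the same under both parameters. If it is the fixed end $0$, then $\mathcal D=0$. If it is $e_j$, then $s'=s+t$ with $t=\varepsilon_N\operatorname{sgn}(e_j)\langle u_j,h\rangle$, and
$$\mathcal D=\sqrt{s+t}-\sqrt s-\frac t2\,\psi_w(s)\sqrt s=O\Big(\frac{\eta_0^2}{s^{3/2}}+\frac{\eta_0\sqrt s}w\Big).$$
This range contributes $O(\eta_0^4/\delta^2+\eta_0^2)=O(\eta_0^2)$.

Adding the three contributions proves the lemma. ∎
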